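# The Worst-Case Error of Linear Discriminant Analysis under Gaussian Dependent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far correlation among jointly Gaussian training points can raise the error of linear discriminant analysis (LDA). The two classes are equally likely Gaussians with a common covariance matrix, every training point has exactly its class distribution, and the test point is independent of the training data. In one dimension the expected error is known to stay below 1/2. We prove that its supremum over all dimensions is $3/4-\varepsilon^*/2$, where $\varepsilon^*$ is the Bayes error, and we characterize all limiting distributions of the true error.

We then bound the correlation between any two training points by $r$, and let first the sample size and then the dimension $p$ tend to infinity. The worst-case expected error tends to $\varepsilon^*$ if $r\ll p^{-1}$, tends to 1/2 if $p^{-1}\ll r\ll p^{-1/3}$, and stays above 1/2 if $r\gg p^{-1/3}$. It tends to $3/4-\varepsilon^*/2$ if and only if $r=p^{-o(1)}$.

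**Keywords**

Linear discriminant analysis; Correlated data; Gaussian processes; Expected error; Worst-case analysis; Batch effects

## 1. Introduction

Correlation among training points is usually regarded as a loss of sample size. On that view, the worst it can do is leave a classifier with no information, so that the expected error is 1/2. We show that multivariate LDA can do considerably worse, and we determine exactly how much worse.

Basu and Odell [1] and McLachlan [2] studied LDA with equicorrelated training data. Tubbs [3] and Lawoko and McLachlan [4] treated serial correlation. Zollanvari, Hua and Dougherty [5] dispensed with a specific correlation structure and also allowed correlation between the classes. They obtained the first two moments of the true error in the univariate case. Their Corollary 2 writes the expected error as 1/2 minus half the Gaussian measure of a rectangle. Under its hypotheses, therefore, univariate LDA beats guessing for every correlation structure. We ask how much of this guarantee survives in higher dimensions.

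Under independent sampling, high dimension can drive the error of LDA up to 1/2 [6, 7]. Performance below chance has been studied, under the name anti-learning, for specially arranged class geometries [8]. Here the classes are those for which LDA was designed, and only the joint distribution of the training points varies. Lei [9] has recently studied a similar worst-case question for multiple testing under Gaussian dependence. We know of no earlier determination of the worst-case error of multivariate LDA under such dependence.

Only one guarantee survives: the true error exceeds 1/2 with probability at most 1/2. This follows from a short symmetry argument. Our main construction shows that every error distribution compatible with this guarantee and with the Bayes bound can be approached. It needs only arbitrarily weak pairwise correlations, and it works for all sufficiently large samples. It is nonstationary and uses the between-class correlation permitted in [5].

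We also prove converse results that locate two thresholds for the correlation. The error can stay above 1/2 once the correlation passes $p^{-1/3}$, and it can approach its supremum exactly when the correlation is $p^{-o(1)}$.

## 2. Linear Discriminant Analysis and Its True Error

Let $\Pi_i=N(\mu_i,\Sigma)$, $i=0,1$, be equally likely populations in $\mathbb R^p$. Their Mahalanobis distance $\Delta>0$ is fixed throughout, and the Bayes error is $\varepsilon^*=\Phi(-\Delta/2)$. There are $n$ training points from each class, and $N=2n\ge p+2$.

LDA is affinely invariant, so we take $\Sigma=I$ and $\mu_0=-\mu_1=\delta/2$, with $\|\delta\|=\Delta$. Write the training points as $X^i_j=\mu_i+\xi^i_j$, and set

$$d=\bar X^0-\bar X^1,\qquad m=\frac{\bar X^0+\bar X^1}{2},\qquad S=\frac1N\sum_{i,j}(X^i_j-\bar X^i)(X^i_j-\bar X^i)^T .$$

With $w=S^{-1}d$, LDA assigns $X$ to class 0 when $(X-m)^Tw>0$. The normalization of $S$ does not affect the rule.

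For a test point independent of the training data, the true error is

$$\varepsilon=\frac12-\frac12\Big[\Phi\Big(c+\frac t2\Big)-\Phi\Big(c-\frac t2\Big)\Big],\qquad t=\frac{\delta^Tw}{\|w\|},\quad c=\frac{m^Tw}{\|w\|}. \tag{1}$$

Thus $\varepsilon^*\le\varepsilon\le1-\varepsilon^*$, and $\varepsilon<1/2$ exactly when $t>0$. If $t=\pm\Delta$, then $\varepsilon=1/2\mp H(c)$, where

$$H(c)=\tfrac12\big[\Phi(c+\Delta/2)-\Phi(c-\Delta/2)\big].$$

The function $H$ is even, and on $[0,\infty)$ it decreases strictly from $1/2-\varepsilon^*$ to 0. Matrix norms below are operator norms unless marked otherwise.

## 3. Performance of LDA in the Multivariate Gaussian Dependent Sampling (MGDS) Model

**Definition 1.** The training data follow an *MGDS model* if the vectors $\xi^i_j$ are jointly Gaussian with positive definite joint covariance matrix, and each is distributed as $N(0,I)$. The model has *correlation at most* $r\in(0,1]$ if

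$$\big\|E[\xi^i_j(\xi^{i'}_{j'})^T]\big\|\le r\qquad\text{whenever }(i,j)\ne(i',j').$$

**Remark 1.** This norm is the largest canonical correlation between the two points. For $p=1$, every MGDS model satisfies the hypotheses of [5, Corollary 2], so $E[\varepsilon]<1/2$.

### 3.1. Distribution of the true error

Let $\mathcal L$ be the set of probability distributions on $[\varepsilon^*,1-\varepsilon^*]$ that give mass at most 1/2 to $(1/2,1]$. Put

$$\bar\varepsilon=\frac34-\frac{\varepsilon^*}{2}.$$

**Theorem 1.** *In every MGDS model, the distribution of $\varepsilon$ belongs to $\mathcal L$, and $E[\varepsilon]<\bar\varepsilon$.*

**Proof:** Reversing the signs of all the $\xi^i_j$ preserves their joint distribution and leaves $S$ unchanged. It replaces $d$ by $2\delta-d$. The two resulting values of $\delta^Tw$ add up to $2\delta^TS^{-1}\delta>0$. Hence at least one of the two errors is below 1/2, and the other is at most $1-\varepsilon^*$. Averaging proves both statements. ∎

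The next theorem shows that weak correlations can reverse the discriminant direction and also make the decision threshold follow a prescribed polynomial. An *iterated limit* means that $n\to\infty$ first and $p\to\infty$ afterwards, with one model for each large $p$ and each sufficiently large $n$.

**Theorem 2.** *Fix $g_0>0$, an integer $J\ge0$, and a real polynomial $Q$ of degree at most $2J+1$. Suppose $r=r(p)\to0$ and $r^{2J+3}p\to\infty$. Then there are MGDS models with correlation at most $r$ whose true error converges in distribution, in the iterated limit, to*

$$\frac12+\operatorname{sgn}(g-g_0)\,H\!\left(\frac{Q(g)}{|g-g_0|}\right),\qquad g\sim N(0,1). \tag{2}$$

**Proof:** See the Appendix.

The models add a few shared Gaussian disturbances, similar to batch effects [10], to otherwise independent observations. One disturbance varies together with the informative feature within each class, so LDA corrects for it. It also shifts the two sample means. When $g>g_0$, the correction overshoots and reverses the sign of the informative coefficient. The other disturbances barely affect the direction of $w$, but they control the threshold.

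**Corollary 3.** *Suppose $\log(1/r)=o(\log p)$; for example, let $r>0$ be fixed. Then every distribution in $\mathcal L$ is an iterated limit of true-error distributions of MGDS models with correlation at most $r$. Consequently, over all $p$, $n$ and MGDS models, the weak closure of the true-error distributions is exactly $\mathcal L$, and*

$$\sup E[\varepsilon]=\frac34-\frac{\varepsilon^*}{2}.$$

**Proof:** See the Appendix.

### 3.2. Expected performance under weak correlation

Define the large-sample worst-case error

$$W(p,r)=\limsup_{n\to\infty}\ \sup E[\varepsilon],$$

where the supremum is over $p$-dimensional MGDS models with $n$ points per class and correlation at most $r$. Our upper bounds on $W$ rest on the following decomposition.

**Lemma 4.** *For each $p$ and $r$ there is $n(p,r)$ with the following property. In every MGDS model with correlation at most $r$ and $n\ge n(p,r)$, one can write $S=G+R$, where $G$ and $R$ are positive semidefinite and*

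$$P(\|G-I\|>2r)\le r,\qquad E[R]\preceq2rI.$$

*Moreover, $\operatorname{Cov}(\bar X^i)\preceq2rI$ for $i=0,1$.*

**Proof:** See the Appendix.

**Theorem 5.** *Let $p\to\infty$ and $r=r(p)\in(0,1]$.*

*(a) If $rp\to0$, then $W(p,r)\to\varepsilon^*$.*

*(b) If $rp\to\infty$ and $r^3p\to0$, then $W(p,r)\to1/2$.*

*(c) If $r^3p\to\infty$, then $\liminf W(p,r)\ge\lambda(\Delta)$, where*

$$\lambda(\Delta)=\frac12+\int_0^\infty\Big[H\Big(\frac\Delta2-\frac{\sqrt\Delta}{x}\Big)-H\Big(\frac\Delta2+\frac{\sqrt\Delta}{x}\Big)\Big]\,d\Phi(x). \tag{3}$$

*We have $\lambda(\Delta)>1/2$ for every $\Delta>0$, and $\lambda(\Delta)\to3/4$ as $\Delta\to\infty$.*

*(d) $W(p,r)\to\bar\varepsilon$ if and only if $\log(1/r)=o(\log p)$. Moreover, if $r\le p^{-\alpha}$ for a fixed $\alpha>0$, then $\limsup W(p,r)<\bar\varepsilon$.*

**Proof:** See the Appendix.

The necessity in (d) combines the localization lemma [11, 12] with the Remez inequality. This way of obtaining dimension-free estimates is due to Nazarov, Sodin and Volberg [13]. It applies here because, under weak correlation, the coefficients of LDA are close to polynomials of bounded degree along short segments in the underlying Gaussian space.

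## 4. Applications

### 4.1. The first two moments

Theorems 1 and 6 of [5] concern $E[\varepsilon]$ and $E[\varepsilon^2]$. We can give the full range of this pair when the dimension is unrestricted. Write $\varepsilon=1/2+(1/2-\varepsilon^*)U$, and let $x_+=\max(x,0)$.

**Corollary 6.** *Over all $p$, $n$ and MGDS models, the closure of the set of pairs $(x,y)=(E[U],E[U^2])$ is the region*

$$x^2+x_+^2\le y\le1-x_+ .$$

**Proof:** By Corollary 3, the only constraints are $|U|\le1$ and $P(U>0)\le1/2$. They give $x^2\le y\le1$ and $x+y\le2P(U>0)\le1$. For $x>0$, the Cauchy–Schwarz inequality gives $x\le E[U_+]\le\sqrt{y/2}$.

For $x\le0$, the two boundaries are attained by a constant and by a variable with values $\pm1$. For $0<x\le1/2$, the lower boundary is attained by equal masses at $0$ and $2x$. The upper boundary is attained by masses $1/2,\ x,\ 1/2-x$ at $1,0,-1$. Mixtures fill the region. ∎

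### 4.2. Training data that are only marginally Gaussian

In the genomic experiment of [5], the individual observations pass a normality test but their joint distribution does not. The bound $\bar\varepsilon$ cannot be extended to data that are only marginally Gaussian.

**Corollary 7.** *In the definition of $W(p,r)$, allow any joint density with $N(0,I)$ marginals $\xi^i_j$ and correlation at most $r$. If $r^3p\to\infty$, the resulting worst-case error tends to $1-\varepsilon^*$.*

**Proof:** See the Appendix.

## 5. Numerical Examples

The table evaluates the limiting worst-case expected errors at the separations used in Experiment 1 of [5]. The entries come from the formulas above and involve no simulation.

| $\Delta$ | $r\ll p^{-1}$ | $p^{-1}\ll r\ll p^{-1/3}$ | $r=p^{-o(1)}$ | Gaussian marginals only, $r\gg p^{-1/3}$ |
|---|---|---|---|---|
| 1 | 0.309 | 0.5 | 0.596 | 0.691 |
| 1.5 | 0.227 | 0.5 | 0.637 | 0.773 |
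| 2 | 0.159 | 0.5 | 0.671 | 0.841 |
| 3 | 0.067 | 0.5 | 0.717 | 0.933 |

The picture is simplest for well-separated classes. Take $r=p^{-\alpha}$ and let $\Delta\to\infty$ after the other limits. By Theorems 1 and 5, the worst-case error tends to $0$ for $\alpha>1$, to $1/2$ for $1/3<\alpha<1$, and to $3/4$ for $0\le\alpha<1/3$.

## 6. Conclusion

The univariate guarantee that LDA beats guessing under arbitrary Gaussian dependence fails in high dimension. The sharp bound is $3/4-\varepsilon^*/2$, and neither a large sample nor a small fixed bound on the correlations improves it. For large samples, the transition to performance worse than guessing occurs at correlation of order $p^{-1/3}$.

We have not determined the exact limit of $W(p,p^{-\alpha})$ for fixed $\Delta$ and $0<\alpha\le1/3$. The worst case over stationary processes also remains open.

## Appendix

### Proof of Theorem 2

Implied constants may depend on $J,Q,g_0,\Delta$. Set

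$$\beta^2=\frac{r}{2(J+2)^2},\qquad q=\Big\lfloor\frac p{J+2}\Big\rfloor-1,\qquad\kappa=\frac\Delta{g_0}.$$

Then $\beta\to0$ and $\beta^{4J+6}q\to\infty$.

**The model.** Choose mutually orthogonal blocks in $\mathbb R^p$, indexed by $l=0,\dots,J+1$. Block $l$ is spanned by a unit vector $f_l$ and a $q$-dimensional subspace orthogonal to it, with projection $I_l$. After a rotation we may take $\delta=\sum_l\delta_lf_l$, for any numbers with $\sum_l\delta_l^2=\Delta^2$.

Let $g\sim N(0,1)$ and $z_l\sim N(0,I_l/q)$ be independent. Then $\rho_l=\|z_l\|=1+O_P(q^{-1/2})$. For parameters $\beta_l,v_l,a_l,b_l$ chosen below, define

$$y_l=\beta_lgf_l+v_lz_l,\qquad \omega_l(j)=\sqrt2\cos\frac{2\pi(l+1)j}{n},$$

$$U^i_j=\sum_l\Big[\Big(b_l+(-1)^i\frac{a_l}2\Big)z_l+\omega_l(j)y_l\Big],\qquad \xi^i_j=U^i_j+\zeta^i_j. \tag{4}$$

Here the vectors $\zeta^i_j\sim N(0,I-\operatorname{Cov}U^i_j)$ are independent of one another and of $g$ and the $z_l$. The parameters will satisfy

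$$2\sum_l\beta_l^2\le r,\qquad\theta_l:=\frac{b_l^2+a_l^2/4+v_l^2}{q}=o(\beta^2). \tag{5}$$

For large $p$, these give $\operatorname{Cov}U^i_j\preceq rI$. By the Cauchy–Schwarz inequality, all cross-covariances have norm at most $r$. Each $\xi^i_j$ is standard Gaussian, and the joint covariance matrix is at least $(1-r)I$. Thus (4) is an MGDS model with correlation at most $r$.

**The limit $n\to\infty$.** For $n>2(J+2)$, the sequences $\omega_l$ have mean zero and are orthonormal under averaging over $j$. By the weak law of large numbers, $(d,m,S)$ converges in probability to a limit, for which we keep the same notation:

$$d=\delta+\sum_la_lz_l,\qquad m=\sum_lb_lz_l,$$

$$S=I-\sum_l(\beta_l^2f_lf_l^T+\theta_lI_l)+\sum_ly_ly_l^T.$$

Since $S\succeq(1-r)I$ and $d\neq0$, the true error converges to (1) evaluated at this limit.

The plane with orthonormal basis $f_l,\ z_l/\rho_l$ is invariant under $S$. Put $h_l=1-\beta_l^2+\beta_l^2g^2$. On this plane, $S$ has matrix and determinant

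$$\begin{pmatrix}h_l&\beta_lgv_l\rho_l\\ \beta_lgv_l\rho_l&1-\theta_l+v_l^2\rho_l^2\end{pmatrix},\qquad D_l=(1-\theta_l)h_l+(1-\beta_l^2)v_l^2\rho_l^2.$$

Hence $w$ lies in the sum of these planes, and its coordinates in plane $l$ are

$$w_l=\frac{(1-\theta_l+v_l^2\rho_l^2)\delta_l-\beta_lgv_la_l\rho_l^2}{D_l},\qquad w_l'=\frac{\rho_l(h_la_l-\beta_lgv_l\delta_l)}{D_l}. \tag{6}$$

Also $m^Tw=\sum_lb_l\rho_lw_l'$.

**The parameters.** In block 0, put $V=(\beta^6q)^{1/4}$, so that $V\to\infty$, and take

$$\beta_0=\beta,\qquad v_0=V/\beta,\qquad a_0=\kappa V/\beta^2,\qquad b_0=0.$$

Then $\theta_0=O(\beta^2/V^2)$.

For the other blocks, define

$$\chi_\theta(x)=\frac1{1+(1-\theta)(1+x)},\qquad\psi_\theta(x)=(1+x)\chi_\theta(x).$$

We have $\chi_0(x)=1/(2+x)$ and $\psi_0=1-\chi_0$. Their Taylor coefficients at zero, denoted $\chi^{[k]}$ and $\psi^{[k]}$, are all nonzero.

Write $\kappa Q(g)=\sum_{k=0}^{2J+1}Q_kg^k$, and put $s_l=l\beta^2$ for $1\le l\le J+1$. Solve the two Vandermonde systems

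$$\sum_{l=1}^{J+1}A_ls_l^k=\frac{Q_{2k}}{\psi^{[k]}},\qquad\sum_{l=1}^{J+1}B_ls_l^k=\frac{Q_{2k+1}}{\chi^{[k]}},\qquad0\le k\le J. \tag{7}$$

Their solutions satisfy $A_l,B_l=O(\beta^{-2J})$. With $b=\beta^{-2J-2}$, choose, for $l\ge1$,

$$\beta_l=\sqrt{\frac{s_l}{1+s_l}},\qquad v_l=1,\qquad b_l=b,\qquad a_l=\frac{A_l}b,\qquad\delta_l=-\frac{(1-\beta_l^2)B_l}{b\beta_l}.$$

Then $a_l=O(\beta^2)$ and $\delta_l=O(\beta)$. Finally, set $\delta_0=(\Delta^2-\sum_{l\ge1}\delta_l^2)^{1/2}$, which tends to $\Delta$.

The first condition in (5) holds by the choice of $\beta$. For $l\ge1$, the second holds because $\beta^{4J+6}q\to\infty$.

**The limit $p\to\infty$.** By (6), $w_0\to\Delta-\kappa g$ in probability and $w_0'=O_P(1/V)$. The components in the other blocks are $O_P(\beta)$. Hence

$$\|w-\kappa(g_0-g)f_0\|\to0\quad\text{in probability}. \tag{8}$$

For $l\ge1$ we have $h_l=(1-\beta_l^2)(1+s_lg^2)$, so (6) gives

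$$m^Tw=\sum_{l=1}^{J+1}\rho_l^2\,\frac{A_l(1+s_lg^2)+B_lg}{\rho_l^2+(1-\theta_l)(1+s_lg^2)}.$$

Put $\theta=(b^2+1)/q$. Then $\theta\to0$ and $\theta_l=\theta+O(\beta^4/q)$. Replacing each $(\rho_l,\theta_l)$ by $(1,\theta)$ changes the sum by $O_P(\beta^{-2J}q^{-1/2})=o_P(1)$. Therefore

$$m^Tw=\sum_{l=1}^{J+1}\big[A_l\psi_\theta(s_lg^2)+B_l\,g\,\chi_\theta(s_lg^2)\big]+o_P(1).$$

Expand $\psi_\theta$ and $\chi_\theta$ through order $J$. The total remainder is $O_P(\beta^{-2J}\beta^{2J+2})=o_P(1)$. Sum over $l$ using (7), and then use the convergence of the Taylor coefficients as $\theta\to0$. This gives $m^Tw\to\kappa Q(g)$ in probability.

Together with (8), we obtain $t\to\Delta\operatorname{sgn}(g_0-g)$ and $c\to Q(g)/|g-g_0|$. Equation (1) now yields (2). ∎

### Proof of Corollary 3

Consider the finitely supported distributions on $[\varepsilon^*,1-\varepsilon^*]\setminus\{1/2\}$ whose mass above 1/2 lies strictly between 0 and 1/2. They are weakly dense in $\mathcal L$. Each is the distribution of $e(g)$ for a nondecreasing step function $e$ that crosses 1/2 at some $g_0>0$.

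Define the step function $c(g)\ge0$ by $H(c(g))=|e(g)-1/2|$. Polynomials are dense in Gaussian $L^2$, so some sequence of polynomials $Q$ converges to $c(g)|g-g_0|$ in probability. Along this sequence, (2) converges to $e(g)$.

For each fixed $Q$, apply Theorem 2 with correlation bound $p^{-1/(2J+4)}$, which is at most $r$ for large $p$. A diagonal choice gives every distribution in $\mathcal L$.

The set $\mathcal L$ is weakly closed, so Theorem 1 gives the reverse inclusion. The distribution with equal masses at $1/2$ and $1-\varepsilon^*$ belongs to $\mathcal L$ and has mean $\bar\varepsilon$. ∎

### Proof of Lemma 4

Let $T$ be an $N\times N$ correlation matrix whose off-diagonal entries are at most $r$. We first show that, for fixed $k$ and $N\ge N(k,r)$, its $k$ largest eigenvalues sum to at most $3rN/2$.

The corresponding spectral truncation $T'\preceq T$ is the Gram matrix of vectors $u_1,\dots,u_N$ in the unit ball of $\mathbb R^k$. Partition that ball into $M=M(k,r)$ cells of diameter at most $\sqrt r/2$. Let $\mathcal I$ be the set of indices in a nonempty cell, and let $\bar u$ be the mean of their vectors. Then

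$$|\mathcal I|^2\|\bar u\|^2\le\mathbf 1_{\mathcal I}^TT\mathbf 1_{\mathcal I}\le|\mathcal I|+r|\mathcal I|^2,$$

and so

$$\sum_{j\in\mathcal I}\|u_j\|^2=|\mathcal I|\|\bar u\|^2+\sum_{j\in\mathcal I}\|u_j-\bar u\|^2\le1+\frac54r|\mathcal I|.$$

Summing over the cells gives $\operatorname{tr}T'\le M+5rN/4$, which proves the claim.

Now let $\Xi$ be the $N\times p$ matrix with rows $(\xi^i_j)^T$, and put $\tau=r^3/(8p^2)$. Let $P_0$ project onto the span of the two class indicators in $\mathbb R^N$. Let $P_1$ project onto the span of these indicators and of all eigenvectors, with eigenvalue above $\tau N$, of the covariance matrices of the columns of $\Xi$. Each of these matrices has trace $N$, so $\operatorname{rank}P_1\le2+p/\tau$. Set

$$G=\Xi^T(I-P_1)\Xi/N,\qquad R=\Xi^T(P_1-P_0)\Xi/N.$$

Both matrices are positive semidefinite, and their sum is $S$.

Apply the claim to $T=\operatorname{Cov}(\Xi v)$ for each unit vector $v$. For large $n$ it gives $E[\Xi^TP_1\Xi/N]\preceq(3r/2)I$. Hence $E[R]\preceq2rI$ and $\|E[G]-I\|\le3r/2$.

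Take any two columns of $(I-P_1)\Xi$, with covariance matrices $T_1,T_2$ and cross-covariance $C$. We have $\|T_i\|\le\tau N$, $\operatorname{tr}T_i\le N$, and $\|C\|_F^2\le\|T_1\|\operatorname{tr}T_2$. By the Gaussian fourth-moment formula, the corresponding entry of $G$ has variance

$$N^{-2}\big[\operatorname{tr}(T_1T_2)+\operatorname{tr}(C^2)\big]\le2\tau.$$

Thus $P(\|G-E[G]\|_F>r/2)\le8p^2\tau/r^2=r$.

Finally, $\operatorname{Cov}(\bar X^i)\preceq(r+1/n)I\preceq 2rI$ for $n\ge1/r$. ∎

### Proof of Theorem 5

For the upper bounds, choose for each $p$ a model with $n\ge\max\{n(p,r),1/r\}$ whose expected error is within $1/p$ of $W(p,r)$. Write $f=\delta/\Delta$. Lemma 4 gives

$$f^Td=\Delta+O_P(\sqrt r),\qquad\|d-\delta\|+\|m\|=O_P(\sqrt{rp}). \tag{9}$$

**Part (a).** We have $\|R\|\le\operatorname{tr}R=O_P(rp)$, so $\|S-I\|\to0$ in probability. By (9), $t\to\Delta$ and $c\to0$. Hence $E[\varepsilon]\to\varepsilon^*$.

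**Part (b).** With probability tending to one, $\|G-I\|\le2r$ and $f^Td\ge\Delta/2$. Also $w^TRw\le w^TSw\le\|d\|\|w\|$. On this event,

$$\begin{aligned}\frac\Delta2\le f^TSw&\le f^Tw+2r\|w\|+\sqrt{(f^TRf)\,\|d\|\,\|w\|}\\&\le f^Tw+2r\|w\|+\frac\Delta2+\frac{(f^TRf)\,\|d\|\,\|w\|}{2\Delta}.\end{aligned}$$

Since $f^TRf=O_P(r)$, it follows that

$$t\ge-2r\Delta-\tfrac12(f^TRf)\|d\|=-O_P\big(r+\sqrt{r^3p}\big).$$

By (1), $\limsup W\le1/2$.

For the reverse inequality, take the equicorrelated model $\xi^i_j=\sqrt r\,Z^i+\sqrt{1-r}\,\zeta^i_j$, with independent standard Gaussian vectors on the right. As $n\to\infty$, we have $S\to(1-r)I$ and $d\to\delta+\sqrt r(Z^0-Z^1)$. When $rp\to\infty$, this gives $t\to0$, and hence $\varepsilon\to1/2$, in probability.

**Part (c).** Apply Theorem 2 with $J=0$, correlation bound $\min(r,p^{-1/4})$, and $Q(g)=\Delta g/2-\sqrt\Delta$. As $g_0\downarrow0$, the expectation of (2) tends to (3).

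The integrand in (3) is positive because $H$ is even and strictly decreasing on $[0,\infty)$. For each $x>0$, it tends to 1/2 as $\Delta\to\infty$. Bounded convergence gives $\lambda(\Delta)\to3/4$.

**Part (d).** Sufficiency follows from Theorem 1 and Corollary 3. For the remaining assertions we use three known facts.

1. *Localization* [11, 12]. Suppose two lower semicontinuous integrable functions on $\mathbb R^M$ have positive integrals. Then there are a segment, possibly a single point, and a nonnegative affine function $\ell$ on it such that both functions have positive integrals along the segment with weight $\ell^{M-1}$.
2. *Log-concave densities on the line.* A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ [15]. If it is the product of a log-concave function and a unit-variance Gaussian density, then $\sigma\le1$ [14].
3. *The Remez inequality* (see [13]). For a polynomial $P$ of degree at most $K$ and a measurable subset $\mathcal E$ of an interval $\mathcal I$, we have $\sup_{\mathcal I}|P|\le(4|\mathcal I|/|\mathcal E|)^K\sup_{\mathcal E}|P|$. Applying linear functionals extends this to vector-valued polynomials.

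It suffices to rule out a subsequence on which $r\le p^{-\alpha}$ and $E[\varepsilon]\to\bar\varepsilon$. On such a subsequence, both inequalities for the paired errors in the proof of Theorem 1 must become equalities in probability. The distribution of $\varepsilon$ therefore tends to equal masses at $1/2$ and $1-\varepsilon^*$.

*Two large sets.* Define

$$F_1=\big(w-(f^Tw)f,\ m^Tw\big),\qquad F_2=f^Tw.$$

Then

$$\frac{\|F_1\|^2}{F_2^2}=\frac{1-t^2/\Delta^2+c^2}{t^2/\Delta^2}.$$

By (1), this ratio tends to zero when $\varepsilon\to1-\varepsilon^*$. It tends to infinity when $\varepsilon\to1/2$, because a bound on the ratio bounds $|t|$ from below and $|c|$ from above.

Write the stacked training noise as $\xi=L\gamma$, with $\gamma$ standard Gaussian. The correlation bound gives $\|L\|^2\le1+Nr\le2Nr$. Let $\Omega$ be the open set of $\gamma$ on which

$$\lambda_{\min}(S)>\tfrac12,\qquad\|S\|<p^2,\qquad\tfrac\Delta2<\|d\|<p,\qquad\|m\|<p.$$

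Lemma 4, (9), and $E[\operatorname{tr}S]\le p$ imply $P(\Omega)\to1$.

Put $K=\lceil12/\alpha\rceil$ and $\eta=108^{-K}/2$. For large $p$, the disjoint open sets

$$\mathcal A=\Omega\cap\{\|F_1\|<\eta|F_2|\},\qquad\mathcal B=\Omega\cap\{|F_2|<\eta\|F_1\|\}$$

both have probability greater than 1/3.

*Reduction to a line.* Apply fact 1 to the Gaussian density multiplied by $\mathbf 1_{\mathcal A}-1/3$ and by $\mathbf 1_{\mathcal B}-1/3$. We obtain a probability measure on a segment that gives each set mass greater than 1/3. The segment is not a point, since the sets are disjoint.

Parametrize its line by arc length. By fact 2, the measure has standard deviation $\sigma\le1$ and density at most $1/\sigma$. The interval $\mathcal I$ of radius $3\sigma$ about its mean has mass at least 8/9. Consequently,

$$|\mathcal I|\le6,\qquad|\mathcal A\cap\mathcal I|\ge|\mathcal I|/27,\qquad|\mathcal B\cap\mathcal I|\ge|\mathcal I|/27. \tag{10}$$

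*Polynomial approximation.* Write the line as $\gamma_0+zh$, where $\gamma_0\in\mathcal A\cap\mathcal I$ and $\|h\|=1$. Let $Y(z)=Y_0+zY_1$ be the $p\times N$ matrix of class-centered observations divided by $\sqrt N$. Then $S(z)=Y(z)Y(z)^T$ and $\|Y_1\|\le\sqrt{2r}$.

The matrix $S(0)^{-1/2}Y_0$ has orthonormal rows, and $\|S(0)^{-1/2}Y_1\|\le2\sqrt r$. Thus, for complex $z$ with $|z|\le1/(10\sqrt r)$,

$$\big\|S(0)^{-1/2}S(z)S(0)^{-1/2}-I\big\|\le\frac25+\frac1{25}<\frac12.$$

On this disc, $\|S(z)^{-1}\|\le4$. The affine functions $d(z)$ and $m(z)$ have slopes of norm at most $4\sqrt r$, so their norms are at most $2p$ there. Hence $F_1$ and $F_2$ are analytic on the disc and bounded by $O(p^2)$.

By Cauchy's estimate, their Taylor polynomials of degree $K$ approximate them on $\mathcal I$ with error

$$O\big(p^2(60\sqrt r)^{K+1}\big)=O(p^{-4}).$$

*The contradiction.* Let $M_1=\sup_{\mathcal I}\|F_1\|$ and $M_2=\sup_{\mathcal I}|F_2|$. Apply fact 3 to the first Taylor polynomial on $\mathcal A\cap\mathcal I$ and to the second on $\mathcal B\cap\mathcal I$. By (10) and the choice of $\eta$,

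$$M_1\le\tfrac12M_2+O(p^{-4}),\qquad M_2\le\tfrac12M_1+O(p^{-4}).$$

Thus $M_1+M_2=O(p^{-4})$. At $\gamma_0$, however,

$$M_1+M_2\ge\|w\|\ge\frac{\|d\|}{\|S\|}>\frac\Delta{2p^2}.$$

This is impossible for large $p$. ∎

### Proof of Corollary 7

Use the construction for Theorem 2 with $J=0$, $Q=0$, and correlation bound $\min(r,p^{-1/4})$. Let $\sigma$ be an independent uniform sign, and replace each $y_l$ in (4) by

$$\sigma(\beta_l|g|f_l+v_lz_l).$$

Leave $\zeta^i_j$ unchanged on the span of the $f_l$. On the orthogonal complement, choose its covariance conditionally on $\sigma$ so that this component of $\xi^i_j$ is standard Gaussian given $\sigma$.

That component is then independent of $(\sigma,g)$ and of the component in the span of the $f_l$. Since $\sigma|g|$ is standard Gaussian, each $\xi^i_j$ is exactly $N(0,I)$. The data have a joint density. The correlation bound still holds because $\operatorname{Cov}U^i_j\preceq rI$.

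The limits of $d$, $m$ and $S$ are the previous ones with $g$ replaced by $|g|$. The true error therefore converges to

$$\tfrac12+\operatorname{sgn}(|g|-g_0)\,H(0).$$

Its expectation tends to $1-\varepsilon^*$ as $g_0\downarrow0$. The matching upper bound follows from (1). ∎
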